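\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Egen}{\mathcal{E}_{gen}}
\newcommand{\Eopt}{\mathcal{E}_{opt}}
\newcommand{\asw}{\alpha_{sw}}

\title{Smoothness-weighted Adversarial Training for Multiple Perturbations:\\
An Elementary Stability Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training for multiple perturbations (ATMP) fits one model against several attacks at once. Xiao et al.\ (2022) give each attack its own step size, and they bound the generalization and optimization errors of the resulting method. Their analysis imports three results: the gradient of a strongly concave maximum is Lipschitz, Lipschitz gradients of convex functions are co-coercive, and uniform stability implies generalization. In this paper, we prove both bounds in about one page without importing any of them. Completing a square traps the adversarial loss between its tangent plane and a paraboloid. This property survives the weighting of attacks and examples, and it is the only smoothness the proof needs. The generalization bound keeps its constant under a weaker step size condition, and the bias term of the optimization bound is divided by the number of attacks. The original optimization statement needs two clarifications, concerning its reference point and its output. We show by example that both are necessary.
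\end{abstract}

\section{Introduction}
Small changes to an input can change the prediction of a neural network. The usual defense is adversarial training \citep{madry}, which minimizes the worst loss over an $\ell_p$ ball around each example. Robustness in one norm transfers poorly to another, so \citet{tramer} proposed adversarial training for multiple perturbations (ATMP), in which $P$ attacks are used together.

The $P$ adversarial losses have different smoothness constants $\beta_1,\dots,\beta_P$. For this reason, \citet{xiao} train the $p$-th loss with its own step size $\alpha_p\le1/\beta_p$. Let $\asw$ be the mean of these step sizes. Their main results (Theorems 5.2 and 5.3 of that paper) concern $T$ steps on $n$ examples with convex $L$-Lipschitz losses, and read
\begin{equation}\label{eq:source}
\Egen\le\frac{2L^2T\asw}{n},\qquad
\Eopt\le\frac{D^2+L^2T\asw^2}{2T\asw}+B\frac{\sum_{p=1}^P|\asw-\alpha_p|}{\asw}.
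\end{equation}
Here $D$ is the initial distance to a minimizer and $B$ controls the gaps of the individual losses.

The existing route to the first bound is indirect. One shows that the optimal attack is a Lipschitz function of the parameters, and applies a Danskin-type theorem to obtain a Lipschitz gradient. The proof of co-coercivity then integrates this gradient bound back into a bound on function values. A coupling of two training runs and a symmetrization with a second sample complete the argument. This raises a question:
\begin{center}
\emph{Can the bounds be read off directly from the values of the adversarial loss?}
\end{center}

They can. An attack that is optimal at $\theta$ is optimal at $\theta+v$ up to an error of order $\|v\|^2$. This gives a two-sided quadratic inequality for the loss, with no need to follow the optimal attack as it moves. The inequality is additive, so a whole weighted step can be treated as a unit gradient step on one function.

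The paper makes three contributions.
\begin{enumerate}
\item We derive non-expansiveness of the training step from the assumptions on the standard loss by one completed square and one identity (Lemmas \ref{lem:quad} and \ref{lem:nonexp}).
\item We obtain self-contained proofs of both bounds (Thm.~\ref{thm:gen} and Thm.~\ref{thm:opt}). One argument covers stochastic, mini-batch and full-batch updates, with constant or varying step sizes. All of it is in Appendix \ref{app:proofs}.
\item We make the optimization statement precise, and show that two other readings of it are false (Proposition \ref{prop:false}). These examples play no part in the proofs of the bounds.
\end{enumerate}

\section{Related Work}
We review the three lines of work behind \eqref{eq:source} and say what we take from each.

\paragraph{Smoothness of adversarial losses}
The constants $\beta_p$ come from \citet{sinha}, who prove that the maximizer is Lipschitz and then differentiate the maximum. The analysis of ATMP in \citet{xiao}, later presented as \citet{xiao23}, quotes this result. We instead play quadratic growth against a Lipschitz perturbation, a standard device in perturbation analysis \citep{bonnans}. That a quadratic upper bound on a convex function controls its gradient step is part of the Baillon--Haddad theorem \citep{bauschke}. Lemma \ref{lem:nonexp} is therefore not a new fact. Its proof borrows the test point of the textbook proof of co-coercivity \citep[Theorem 2.1.5]{nesterov} and uses it once.

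\paragraph{Stability of gradient methods}
Uniform stability is due to \citet{bousquet}. \citet{hardt} established it for SGD by coupling two runs, and \citet{xiao} follow their proof. \citet{nikolakakis} treat all data-independent batch schedules by counting how often each example is used. The closest work to our generalization argument is \citet{schliserman}. For a single loss, they compare GD and SGD with the run that omits one example, and they use the independence of that run from the omitted example. We use the same comparison. They take smoothness as a hypothesis and quote non-expansiveness, which are the two steps we shorten.

\paragraph{Optimization error}
The telescoping argument for averaged SGD is classical \citep{nemirovski}, and we use it as \citet{xiao} do. The last iterate is more delicate. For convex Lipschitz sample losses, \citet{cesari} bound its error by an expression of the same shape with a dimension-dependent constant.

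\section{Preliminaries of Training against Multiple Perturbations}
Let $g(\theta,z)$ be the standard loss of a parameter $\theta\in\R^d$ on an example $z$. For $p=1,\dots,P$, the $p$-th attack may move $z$ within a nonempty compact convex set $U_p(z)$, typically an $\ell_1$, $\ell_2$ or $\ell_\infty$ ball. The adversarial losses and their mixture are
\[
h^p(\theta,z)=\max_{z'\in U_p(z)}g(\theta,z'),\qquad h(\theta,z)=\frac1P\sum_{p=1}^Ph^p(\theta,z).
\]
The training set $S=(z_1,\dots,z_n)$ is drawn i.i.d.\ from a distribution $\cD$. We write $R_S^p$ and $R_S$ for the averages of $h^p$ and $h$ over $S$, and $R_\cD$ for the mean of $h$ under $\cD$. The losses are assumed measurable and integrable. The norm $\|\cdot\|$ is Euclidean, and $\nabla$ without a subscript acts on $\theta$.

\section{Smoothness Analysis}
We work under the hypotheses of \citet{xiao}: their Assumption 4.1, the strong concavity through which they define $\beta_p$, and convexity in $\theta$.

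\begin{assumption}\label{ass}
The loss $g$ is differentiable and $L$-Lipschitz in $\theta$, and
\begin{align*}
\|\nabla_\theta g(\theta_1,z)-\nabla_\theta g(\theta_2,z)\|&\le L_\theta\|\theta_1-\theta_2\|,\\
\|\nabla_\theta g(\theta,z_1)-\nabla_\theta g(\theta,z_2)\|&\le L_{\theta z}|z_1-z_2|,\\
|\nabla_z g(\theta_1,z)-\nabla_z g(\theta_2,z)|_*&\le L_{z\theta}\|\theta_1-\theta_2\|.
\end{align*}
For all $p$, $\theta$ and $z$, the function $g(\theta,\cdot)$ is $\mu_p$-strongly concave on $U_p(z)$, and $h^p(\cdot,z)$ is convex. Here $|\cdot|$ is the norm in which strong concavity is measured, which may depend on $p$, and $|\cdot|_*$ is its dual.
\end{assumption}

Put $\beta_p=L_\theta+L_{\theta z}L_{z\theta}/\mu_p$. For a differentiable function $f$, denote its height above a tangent plane by
\[
\Delta_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .
\]

\begin{lemma}[Quadratic bounds]\label{lem:quad}
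Under Assumption \ref{ass}, each $f=h^p(\cdot,z)$ is $L$-Lipschitz and differentiable, and
\begin{equation}\label{eq:quad}
0\le\Delta_f(x,y)\le\frac{\beta_p}{2}\|x-y\|^2\qquad\text{for all }x,y\in\R^d.
\end{equation}
\end{lemma}
The proof is in \ref{app:quad}. From here on, only the conclusion of Lemma \ref{lem:quad} is used. Our results thus also apply if $\beta_p$ is taken to be any Lipschitz constant of $\nabla h^p$, since the upper bound in \eqref{eq:quad} is then Taylor's inequality.

\section{Excess Risk Analysis}
\paragraph{Risk decomposition}
Let $\theta^*$ minimize $R_\cD$ and let $\bar\theta$ minimize $R_S$. For an output $\hat\theta$, the two errors are
\[
\Egen=\E[R_\cD(\hat\theta)-R_S(\hat\theta)],\qquad \Eopt=\E[R_S(\hat\theta)-R_S(\bar\theta)].
\]
Since $\E R_S(\theta^*)=R_\cD(\theta^*)$, the excess risk satisfies
\begin{equation}\label{eq:decomp}
\E R_\cD(\hat\theta)-R_\cD(\theta^*)=\Egen+\E[R_S(\hat\theta)-R_S(\theta^*)]\le\Egen+\Eopt .
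\end{equation}

\subsection{Smoothness-weighted Training as a Single Gradient Step}
Fix $\theta^0$ and deterministic step sizes $\alpha_p^t\ge0$ for $0\le t<T$. At time $t$, example $i$ receives a weight $q_i^t\ge0$, where $\sum_iq_i^t=1$ and $\E q_i^t=1/n$. The vectors $q^0,\dots,q^{T-1}$ and the sample $S$ are independent. The algorithm is
\begin{equation}\label{eq:alg}
\theta^{t+1}=G_t(\theta^t),\qquad G_t(\theta)=\theta-\nabla f_t(\theta),\qquad
f_t(\theta)=\frac1P\sum_{p=1}^P\sum_{i=1}^n\alpha_p^t\,q_i^t\,h^p(\theta,z_i).
\end{equation}
The choice $q_i^t=1/n$ is the full-batch update displayed by \citet{xiao}. A uniformly random coordinate vector $q^t$ gives the SGD update analyzed in their proofs. Their practical rule for adapting the step sizes to the observed losses lies outside both their proofs and ours.

Write $\asw^t=\frac1P\sum_p\alpha_p^t$ and $\Lambda=\sum_{t<T}\asw^t$, and assume $\Lambda>0$. For constant step sizes, $\Lambda=T\asw$. Our step size condition is
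\begin{equation}\label{eq:step}
\frac1P\sum_{p=1}^P\alpha_p^t\beta_p\le1\qquad\text{for all }t<T.
\end{equation}
It holds in particular when $\alpha_p^t\le1/\beta_p$ for every $p$.

\paragraph{The update rule}
The quantity $\Delta_f$ is linear in $f$. Hence \eqref{eq:quad} and \eqref{eq:step} show that every $f_t$ satisfies the hypothesis of the next lemma.

\begin{lemma}[Non-expansive step]\label{lem:nonexp}
If $0\le\Delta_f(x,y)\le\frac12\|x-y\|^2$ for all $x,y$, then $x\mapsto x-\nabla f(x)$ is $1$-Lipschitz.
\end{lemma}
The proof, a single identity, is in \ref{app:nonexp}. It leads to the first main bound.

\begin{theorem}[Generalization bound]\label{thm:gen}
Suppose that Assumption \ref{ass} and \eqref{eq:step} hold. Let $\hat\theta$ be $\theta^T$, or any fixed convex combination of $\theta^0,\dots,\theta^T$. Let $\hat\theta'$ be the corresponding output on a training set that differs in one example. Then
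\[
\sup_z\E_q\big|h(\hat\theta,z)-h(\hat\theta',z)\big|\le\frac{2L^2\Lambda}{n}
\qquad\text{and}\qquad
|\Egen|\le\frac{2L^2\Lambda}{n}.
\]
\end{theorem}
The proof is in \ref{app:gen}. The first inequality is uniform stability, and the second contains the first half of \eqref{eq:source}.

We state the optimization bound for any reference point $u$, which may depend on $S$. Set
\[
D^2=\E\|\theta^0-u\|^2,\qquad e_p^t=\E[R_S^p(\theta^t)-R_S^p(u)],\qquad B=\max_{p,\ t\le T}|e_p^t|,
\]
and assume $D<\infty$. \citet{xiao} do not define $B$, but their proof uses it as a bound on these gaps.

\begin{theorem}[Optimization bound]\label{thm:opt}
Under Assumption \ref{ass}, the average $\hat\theta=\Lambda^{-1}\sum_{t<T}\asw^t\theta^t$ satisfies
\[
\E[R_S(\hat\theta)-R_S(u)]\le\frac{D^2+L^2\sum_{t<T}(\asw^t)^2}{2\Lambda}
+\frac{B}{P\Lambda}\sum_{t<T}\sum_{p=1}^P|\asw^t-\alpha_p^t| .
\]
For full-batch updates with constant step sizes obeying \eqref{eq:step}, the same bound holds for $\hat\theta=\theta^T$.
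\end{theorem}
The proof is in \ref{app:opt}. With constant step sizes, the choice $u=\bar\theta$ gives the second half of \eqref{eq:source}, with $B/P$ in place of $B$. The choice $u=\theta^*$ bounds the gap treated in the original proof. Together with \eqref{eq:decomp} and Thm.~\ref{thm:gen}, it gives the excess risk bound
\begin{equation}\label{eq:excess}
\E R_\cD(\hat\theta)-R_\cD(\theta^*)\le
\frac{2L^2T\asw}{n}+\frac{\|\theta^0-\theta^*\|^2+L^2T\asw^2}{2T\asw}
+\frac BP\cdot\frac{\sum_{p=1}^P|\asw-\alpha_p|}{\asw}.
\end{equation}

\subsection{Discussion: the reference point and the output}
\citet{xiao} define $\Eopt$ through $\bar\theta$ but $D$ through $\theta^*$. Their statement also leaves the output unspecified, and their proof writes $\theta^T$ where telescoping produces a sum over $t$. In Thm.~\ref{thm:opt}, the gap and the distance refer to the same point, and SGD returns the average, as in the result of \citet{nemirovski} that they extend. The other readings cannot be proved.

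\begin{proposition}\label{prop:false}
Each of the following claims is false under Assumption \ref{ass} and \eqref{eq:step}. This is so already for $P=1$, where the term containing $B$ vanishes.
\begin{enumerate}
\item The bound on $\Eopt$ in \eqref{eq:source} holds with $D=\|\theta^0-\theta^*\|$ for some convex combination of the iterates.
\item The bound of Thm.~\ref{thm:opt} with $u=\theta^*$, or its consequence \eqref{eq:excess}, holds for the last iterate of SGD.
\end{enumerate}
\end{proposition}
The examples are in Appendix \ref{app:examples}.

\section{Conclusion}
We gave an elementary proof of the generalization and optimization bounds for smoothness-weighted ATMP. The inner maximization enters through a quadratic inequality for loss values, and the number of attacks enters through the additivity of that inequality. No regularity of the optimal attack has to be established.

\appendix
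\section{Proofs of the Main Results}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:quad}}\label{app:quad}
As a maximum of $L$-Lipschitz functions, $f$ is $L$-Lipschitz. Let $a,b\in U_p(z)$ be optimal attacks at $\theta$ and $\theta+v$, respectively, and let $c=\min(L_{\theta z},L_{z\theta})$. Then
\begin{align*}
0\le f(\theta+v)-g(\theta+v,a)&=g(\theta+v,b)-g(\theta+v,a)\\
&\le g(\theta,b)-g(\theta,a)+c\|v\|\,|b-a|\\
&\le-\frac{\mu_p}{2}|b-a|^2+c\|v\|\,|b-a|\ \le\ \frac{c^2}{2\mu_p}\|v\|^2 .
\end{align*}
The second line is the mean value theorem, applied to $g(\cdot,b)-g(\cdot,a)$ or to $g(\theta+v,\cdot)-g(\theta,\cdot)$. The third line holds because $a$ maximizes the $\mu_p$-strongly concave function $g(\theta,\cdot)$ on a convex set.

By Taylor's inequality, $g(\theta+v,a)$ is within $\frac{L_\theta}2\|v\|^2$ of $f(\theta)+\langle\nabla_\theta g(\theta,a),v\rangle$. Since $c^2\le L_{\theta z}L_{z\theta}$,
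\[
\big|f(\theta+v)-f(\theta)-\langle\nabla_\theta g(\theta,a),v\rangle\big|\le\frac{\beta_p}{2}\|v\|^2\qquad\text{for all }v.
\]
This gives differentiability and the upper bound in \eqref{eq:quad}. The lower bound is convexity.\qed

\subsection{Proof of Lemma \ref{lem:nonexp}}\label{app:nonexp}
Let $v=\nabla f(x)-\nabla f(y)$. The three terms on the left below are nonnegative, and the values of $f$ cancel in their sum:
\begin{align*}
\Delta_f(y,x)+\Delta_f(x-v,y)+\Big[\tfrac12\|v\|^2-\Delta_f(x-v,x)\Big]
&=\langle v,x-y\rangle-\tfrac12\|v\|^2\\
&=\tfrac12\|x-y\|^2-\tfrac12\|x-y-v\|^2 .
\end{align*}
Hence $\|x-y-v\|\le\|x-y\|$.\qed

\subsection{Proof of Theorem \ref{thm:gen}}\label{app:gen}
Fix $i$. Rerun \eqref{eq:alg} with every $q_i^t$ replaced by $0$ and all other weights unchanged. Call the iterates $w^t$ and the output $\hat w$. They do not depend on $z_i$. The point $w^{t+1}$ is within $L\asw^tq_i^t$ of $G_t(w^t)$, so Lemma \ref{lem:nonexp} gives
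\[
\|\theta^{t+1}-w^{t+1}\|\le\|\theta^t-w^t\|+L\asw^tq_i^t .
\]
Thus the two runs, and their outputs, stay within $L\sum_{t<T}\asw^tq_i^t$ of each other. For every $S$ we obtain
\[
\E_q\|\hat\theta-\hat w\|\le L\Lambda/n .
\]
Two training sets that differ only in $z_i$ have the same $\hat w$. The first claim follows from the triangle inequality and the Lipschitz property of $h$.

For the second claim, the function $\phi_i=R_\cD-h(\cdot,z_i)$ is $2L$-Lipschitz, and $\E\phi_i(\hat w)=0$ by independence. Hence $|\E\phi_i(\hat\theta)|\le2L^2\Lambda/n$. Finally, $\Egen=\frac1n\sum_i\E\phi_i(\hat\theta)$.\qed

\subsection{Proof of Theorem \ref{thm:opt}}\label{app:opt}
The function $f_t$ is convex and $L\asw^t$-Lipschitz, so expanding the square gives
\[
\|\theta^{t+1}-u\|^2\le\|\theta^t-u\|^2-2\big[f_t(\theta^t)-f_t(u)\big]+(L\asw^t)^2 .
\]
The bracket has mean $\frac1P\sum_p\alpha_p^te_p^t$, because $q^t$ is independent of $(S,\theta^t)$. Summing over $t$ yields
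\begin{equation}\label{eq:tele}
\frac1P\sum_{t<T}\sum_{p=1}^P\alpha_p^te_p^t\le\frac12\Big(D^2+L^2\sum_{t<T}(\asw^t)^2\Big).
\end{equation}
Replace each $\alpha_p^t$ on the left by $\asw^t$. This changes the left side by at most $\frac BP\sum_{t,p}|\asw^t-\alpha_p^t|$, and turns it into $\sum_t\asw^t\E[R_S(\theta^t)-R_S(u)]$. By convexity, this sum is at least $\Lambda\E[R_S(\hat\theta)-R_S(u)]$, which proves the bound.

In the full-batch case with constant step sizes, all $f_t$ equal one function $f$. The inequality $\Delta_f(\theta^{t+1},\theta^t)\le\frac12\|\nabla f(\theta^t)\|^2$ gives $f(\theta^{t+1})\le f(\theta^t)$. So \eqref{eq:tele} holds with $e_p^T$ in place of every $e_p^t$, and the same replacement of step sizes proves the bound for $\theta^T$.\qed

\section{Additional Examples}\label{app:examples}
This appendix proves Proposition \ref{prop:false}. In both examples $P=1$ and $U_1(z)=\{z\}$, so $h=g$ and any $\mu_1>0$ is admissible. In both, $\theta^0=\theta^*=0$ and the step size is a constant $\alpha$. The claimed optimization bound is therefore $L^2\alpha/2$.

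\subsection{The Reference Point}
Take $n=T=1$, $g(\theta,z)=\sqrt{1+(\theta-z)^2}$, and $z$ uniform on $\{-1,1\}$. All constants in Assumption \ref{ass} can be taken to be $1$, so $\alpha=1/4$ is allowed. We have $R_S(0)=\sqrt2$ and $R_S(\bar\theta)=1$, and the output lies within $1/4$ of $0$. Hence $\Eopt\ge\sqrt2-5/4>1/8=L^2\alpha/2$.\qed

\subsection{The Last Iterate}
In this example, sampling noise keeps one block of coordinates at a loss close to $L^2\alpha/2$. Two further coordinates follow a path that turns back toward the origin, which forces some additional loss.

\paragraph{Construction}
Let $1/\eta$ be a large integer. Constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $\eta\to0$. Put $\alpha=\eta^4$, $K=\eta^{-5}$ and $n=\eta^{-12}$, so that $\alpha\eta K=1$. For $\theta=(x,y)\in\R^n\times\R^2$, define
\[
\Psi_r(y)=\max\{0,\ 56r+2y_1-7y_2,\ 8r-y_1-y_2,\ -y_1\},\qquad
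N(\theta)=\tfrac12\|x\|+\eta\Psi_{\|x\|}(y).
\]
The function $N$ is convex, nonnegative and positively homogeneous, and it is $1$-Lipschitz for small $\eta$. Let $F(\theta)=\min_w\{N(w)+\|w-\theta\|^2/(2\eta^2)\}$ be its Moreau envelope. By the standard properties of this envelope \citep[Sections 6.7 and 10.8]{beck}, $F$ is convex and $1$-Lipschitz, its gradient is $\eta^{-2}$-Lipschitz, and $N-\eta^2\le F\le N$. Also $F\ge0=F(0)$, and $F$ depends on $x$ only through $\|x\|$.

For $\|z\|\le1$, let $g(\theta,z)=F(\theta)+\eta^{-2}\langle z,x\rangle$. Let $\cD$ be uniform on the $2n$ signed coordinate vectors, so that $R_\cD=F$. Assumption \ref{ass} holds with $L=1+\eta^{-2}$, $L_\theta=L_{\theta z}=L_{z\theta}=\eta^{-2}$ and $\mu_1=2$, and then $\alpha\beta_1\le1$. For every $T\le3K$, the right side of \eqref{eq:excess} is $\frac12+O(\eta^2)$.

\paragraph{The noisy block}
With probability $1-O(K^2/n)=1-O(\eta^2)$, the first $3K$ examples used by SGD are pairwise orthogonal. We work on this event. Since $\nabla_xF(x,y)$ is a multiple of $x$, the vector $x^t$ lies in the span of the earlier examples and is orthogonal to the current one. By symmetry, $r_t=\|x^t\|$, $y^t$ and $F(\theta^t)$ take the same values throughout the event.

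Convexity of $F$ and $N-\eta^2\le F\le N$ give
\begin{equation}\label{eq:approx}
N(w)\ge N(\theta^t)+\langle\nabla F(\theta^t),w-\theta^t\rangle-\eta^2\qquad\text{for all }w.
\end{equation}
The choices $w=0$ and $w=2\theta^t$ give $\langle\nabla F(\theta^t),\theta^t\rangle=F(\theta^t)+O(\eta^2)$. The choices $w=(0,y^t)$ and $w=(2x^t,y^t)$ give $\langle\nabla_xF(\theta^t),x^t\rangle=r_t/2+O(\eta r_t+\eta^2)$. The noise in one step has squared length $\alpha^2\eta^{-4}=\alpha$, so
\begin{align}
\|\theta^{t+1}\|^2-\|\theta^t\|^2&=\alpha\big(1-2F(\theta^t)+O(\eta^2)\big),\label{eq:energy}\\
r_{t+1}^2-r_t^2&=\alpha\big(1-r_t+O(\eta r_t+\eta^2)\big).\label{eq:radius}
\end{align}
The right side of \eqref{eq:radius} is at most $2\alpha$, and it is negative once $r_t>1+C\eta$, for an absolute constant $C$. Hence $r_t\le1+O(\eta)$, and so $|1-r_t|\le1-r_t+O(\eta)$. Summing \eqref{eq:radius} now gives
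\begin{equation}\label{eq:sum}
\alpha\sum_{t<3K}|1-r_t|=O(1).
\end{equation}

\paragraph{The path}
Let $v_1=(-2,7)$, $v_2=(1,1)$ and $v_3=(1,0)$. Set $Y^0=0$ and $Y^{t+1}=Y^t+v_j/K$ for $(j-1)K\le t<jK$. This path has vertices $(0,0)$, $(-2,7)$, $(-1,8)$ and $(0,8)$. At these vertices, the three nonconstant pieces of $\Psi_1$ take the values
\[
(56,3,-2,0),\qquad(8,3,1,0),\qquad(0,2,1,0).
\]
The $j$-th piece, whose gradient is $-v_j$, is maximal at both ends of the $j$-th leg and hence along all of it. So $-v_j$ is a subgradient of $\Psi_1$ on that leg.

Let $\xi_t=y^t-Y^t$, so that $\xi_{t+1}=\xi_t-\alpha(\nabla_yF(\theta^t)+\eta v_j)$. Apply \eqref{eq:approx} with $w=(x^t,Y^t)$, the subgradient inequality for $\Psi_1$, and the bound $|\Psi_r-\Psi_1|\le56|1-r|$. This gives
\begin{align*}
\langle\nabla_yF(\theta^t)+\eta v_j,\xi_t\rangle
&\ge\eta\big[\Psi_{r_t}(y^t)-\Psi_{r_t}(Y^t)+\Psi_1(Y^t)-\Psi_1(y^t)\big]-\eta^2\\
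&\ge-112\,\eta|1-r_t|-\eta^2 .
\end{align*}
Hence $\|\xi_{t+1}\|^2-\|\xi_t\|^2\le O(\alpha\eta|1-r_t|+\alpha\eta^2)$. By \eqref{eq:sum}, $\|\xi_t\|^2=O(\eta)$ for all $t\le3K$.

\paragraph{The additional loss}
By \eqref{eq:sum}, some $s\in[2K,(2+\sqrt\eta)K]$ has $|1-r_s|=O(\sqrt\eta)$. Since $\|(-1,8)\|^2=65$ and $\|(0,8)\|^2=64$, we get $\|\theta^s\|^2=66+o(1)$ and $\|\theta^{3K}\|^2\le65+o(1)$. Summing \eqref{eq:energy} gives
\[
\alpha\sum_{s\le t<3K}\big(2F(\theta^t)-1\big)\ge1-o(1).
\]
The sum has at most $K$ terms, so some deterministic $T<3K$ has $F(\theta^T)\ge\frac12+\frac\eta3$ on our event. Since $F\ge0$ everywhere, for small $\eta$ we obtain
\[
\E R_\cD(\theta^T)-R_\cD(\theta^*)\ge\tfrac12+\tfrac\eta4 .
\]
Thus \eqref{eq:excess} fails for $\theta^T$. Since Thm.~\ref{thm:gen} does hold for $\theta^T$, the identity in \eqref{eq:decomp} shows that the optimization bound with $u=\theta^*$ fails as well.\qed

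\medskip
The same computation applies to the fixed training set that lists each signed coordinate vector once. There $R_S=F$ and one may take $\bar\theta=\theta^*=0$, so the last iterate violates the optimization bound even when the two minimizers coincide.

\end{document}
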